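# A Short Proof of Coherent Quantum Inference for Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Given suitable access to data, quantum computers can sample the output of certain neural networks at a cost polylogarithmic in their width. Rattew, Huang, Guo, Pira and Rebentrost proved this for residual convolutional networks, using more than twenty auxiliary results and the quantum singular value transformation. In this work, we give a short, self-contained proof of their main theorem, built on two circuits. A weighted average implements the convolutions, the skip connections and the dense output layer. A polynomial in a Grover iterate implements both the activation and the normalization, by applying the error function to the entries of a vector or to its norm. Beyond textbook circuit facts, the only result we import is the Fejér–Riesz theorem. The bounds also improve: the number of oracle calls no longer depends on the dimension, and the number of ancillas is linear, rather than exponential, in the number of layers.

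## 1 Introduction

Inference in a deep network, such as a residual network (He et al., 2016), alternates large linear maps with non-linear operations. Quantum computers apply certain linear maps in time polylogarithmic in the dimension. Whether they can accelerate inference therefore depends on how cheaply they handle the operations in between.

One branch of quantum machine learning replaces the network by a trainable circuit (Cerezo et al., 2021). Another keeps the classical network and seeks a provably faster way to evaluate it. Early algorithms of the second kind measured between layers (Allcock et al., 2020; Kerenidis et al., 2020). Rattew et al. (2026, Theorem 2) removed these measurements. Take a constant number $k$ of residual convolutional blocks, a dense output block, and an input with $N=2^n$ pixels that can be prepared at cost $T_X$. They sample the output to error $\epsilon$ with

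$$
\text{depth } O\big(\log(\sqrt N/\epsilon)^{2k+1}(T_X+n^2)\big)\quad\text{and}\quad O(2^kn)\text{ ancillas}. \tag{1}
$$

**Main Contributions.** We prove this theorem, under the same assumptions, by a much shorter argument.

- In Sections 2.2–2.4, we obtain every weight layer and skip connection from one averaging circuit. In particular, the dense layer is an average of the columns of its matrix, with weights supplied by the input state.
- In Section 2.5, we obtain activation and normalization from one planar rotation and one family of polynomials. The polynomials come from a series with non-negative terms, so they are automatically bounded and have small *relative* error.
- In Section 3, we analyse both kinds of block at once. All our encodings are exact, so the error analysis concerns ordinary vectors only.
- In Section 4, we deduce (1), with $\log(2/\epsilon)$ in place of $\log(\sqrt N/\epsilon)$ and $k+1$ in place of $2^k$.

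The task is the one posed by Rattew et al. (2026).

**Definition 1 (Approximate Sampling-Based Classification).** Suppose a network maps a given input to a probability vector $y$. The task is to output one sample from a distribution $\tilde y$ with $\|y-\tilde y\|_2\le\epsilon$.

**Comparison to Prior Work.** Table 1 compares our proof with that of Rattew et al. (2026), the only earlier proof we know. We keep their layer-by-layer plan and their observation that skip connections bound the norm from below. Their dense-layer circuit also prepares and unprepares its input. We observe that this layer is an ordinary linear combination of unitaries (Childs & Wiebe, 2012).

| Step | Rattew et al. (2026) | This work |
|---|---|---|
| Convolution | Fourier adders, oblivious amplitude amplification, singular value amplification | Average of nine terms |
| Dense layer | Separate theorem, using diagonal and rank-one block-encodings | Average of the columns |
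| Activation | Diagonal block-encoding of amplitudes, then QSVT | Polynomial in a Grover iterate |
| Normalization | Rank-one block-encoding, then QSVT | The same lemma |
| Polynomials | Bessel–Chebyshev series and a sign approximation | One truncated exponential series |
| Errors | Carried through each encoding lemma | One estimate, in Lemma 6 |

*Table 1: **Comparison of the two proofs.** QSVT is the quantum singular value transformation of Gilyén et al. (2019).*

Several of our ingredients are known, and we prove the cases we need.

- Lemma 4 is a special case of QSVT. We derive it from the Grover rotation (Brassard et al., 2002) and generalized quantum signal processing (Motlagh & Wiebe, 2024; see also Haah, 2019; Sünderhauf, 2023).
- Reaching the moduli of amplitudes through an equality test is due to Gilyén & Li (2020).
- Applying $f$ by multiplying by $f(t)/t$ is the method of Rattew & Rebentrost (2023), which builds on Guo et al. (2024).
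- Low & Chuang (2017) approximate the sign function by a steep error function. Sachdeva & Vishnoi (2014) truncate a shifted exponential series with a Poisson tail bound.
- The reuse of ancillas in Lemma 1 is standard (see Low & Wiebe, 2018).

For other treatments of non-linear maps on encoded data, see Deiml & Peterseim (2024), Rossi & Sarkar (2026) and Renders et al. (2026).

**Notation.** Throughout, $M=2^m\ge2$ and $N=M^2=2^n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\hat v=v/\|v\|$. Scalar functions act on vectors entrywise, so $x^2=(x_j^2)_j$. The all-zero state of any register is $|0\rangle$, and $\log$ has base 2. Implied constants are absolute unless we say that $k$ is fixed.

## 2 Quantum Matrix-Vector Arithmetic

This section states the operations we need on encoded vectors. Their proofs are in Appendix B.

### 2.1 Block-Encodings and Vector-Encodings

We use block-encodings (Gilyén et al., 2019) and vector-encodings (Rattew & Rebentrost, 2023) with no scale or error parameter.

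**Definition 2 (Encoding).** A circuit $U$ on an ancilla register and a data register *encodes* the matrix $A=(\langle0|\otimes I)U(|0\rangle\otimes I)$. It also *encodes* the vector $A|0\rangle$.

Encoded vectors have norm at most 1. All our data registers have $O(n)$ qubits.

Put $T=T_X+n^2$. The *width* of a circuit is its number of ancilla and data qubits. Its *size* is its width, plus its number of one- and two-qubit gates, plus $T$ for each call to an input or weight oracle (Appendix A).

**Definition 3 (Overhead).** A construction has *overhead* $d$ if, from circuits of size at most $s$, where $s\ge T$, it builds a circuit of size $O(ds)$ whose width exceeds the largest given width by $O(n)$.

Overheads multiply when a bounded number of constructions are composed.

### 2.2 Operations on Vector Encodings

**Lemma 1 (Product).** *From encodings of matrices $A$ and $B$ we can encode $AB$ with overhead 1. In particular, from encodings of $A$ and of a vector $v$ we can encode $Av$.*

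**Lemma 2 (Weighted Average).** *Let $U$ encode a vector $v$. Let $S$ encode a matrix that sends $|j\rangle|0\rangle$ to $|j\rangle\otimes w_j$ for every $j$. Then we can encode $\sum_j|v_j|^2w_j$ with overhead 1.*

In particular, we can encode a convex combination $\sum_j a_jw_j$ of $O(1)$ encoded vectors with overhead 1. Take $v_j=\sqrt{a_j}$, and let $S$ run the circuit for $w_j$ when the index is $j$.

### 2.3 Matrix Vector Squared Product

If $W$ has columns $w_j$ and $x$ is real, then $Wx^2=\sum_j|x_j|^2w_j$. So Lemma 2 also gives the dense layer.

**Corollary 1 (Dense Layer).** *Let $W$, with $\|W\|\le1$, be stored as in Appendix A. From an encoding of a real vector $x$ we can encode $Wx^2$ with overhead 1.*

### 2.4 QRAM-Free Encoding of 2D Multi-Filter Convolutions

Let $Q_a$ be the $M\times M$ matrix that sends $|j\rangle$ to $|j+a\rangle$ if $0\le j+a<M$, and to zero otherwise. A $3\times3$ convolution with 16 input and output channels, stride 1 and zero padding has the matrix

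$$
\mathcal C=\sum_{a,b}K_{ab}\otimes Q_a\otimes Q_b,\qquad K_{ab}\in\mathbb R^{16\times16}. \tag{2}
$$

The offsets $a,b$ range over $\{0,1,2\}$ in Rattew et al. (2026), and over $\{-1,0,1\}$ for a centred filter. We allow either.

**Lemma 3 (Convolution).** *Let $\|\mathcal C\|\le1$. From an encoding of $v$ we can encode $\mathcal Cv/9$ with overhead 1.*

The factor $1/9$ needs no amplification, since we absorb it into the slope of the activation.

### 2.5 Non-Linear Transformations

The angle of a Grover iterate records the norm of the marked part of a state. Marking the whole encoded vector gives access to $\|v\|$, and marking one coordinate gives access to $|v_j|$.

**Lemma 4 (Polynomials of the Norm and of the Entries).** *Let $U$ encode $v$. Let $p$ be a real polynomial of degree at most $d$, where $d\ge1$, with $|p|\le1$ on $[-1,1]$. With overhead $d$ we can encode*

*(a) the vector $p(\|v\|)\,\hat v$, if $p$ is odd and $v\ne0$;*

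*(b) the diagonal matrix with entries $p(|v_j|)$, if $p$ is even.*

Part (a) normalizes $v$ when $p$ is close to a steep error function. Part (b) suffices for the activation, because $\operatorname{erf}(t)/t$ depends only on $|t|$. One approximation serves both purposes.

**Lemma 5 (Error Function).** *For $\lambda\ge1$ and $0<\eta<1$ there is an odd real polynomial $p$ of degree $O(\lambda^2+\log(1/\eta))$ such that*

$$
(1-\eta)\operatorname{erf}(\lambda t)\le p(t)\le\operatorname{erf}(\lambda t)\qquad(0\le t\le1).
$$

## 3 Architectural Blocks

Let $\mathcal C_1,\dots,\mathcal C_k$ be convolutions of the form (2). Let $W$ be an arbitrary matrix on the same $16N$-dimensional space. All have spectral norm at most 1. Each block of the network of Rattew et al. (2026) applies one of the following maps and then normalizes:

$$
F_i(x)=\tfrac1{10}\Big(x+\operatorname{erf}\big(\tfrac45\mathcal C_ix\big)\Big)\quad(1\le i\le k),
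\qquad
F_{k+1}(x)=0.51\,x+0.49\,Wx^2. \tag{3}
$$

We have inserted the factor $1/10$ for convenience. The normalization removes it.

**Lemma 6 (Skip Norm Block, Proof in Appendix C).** *Let $x$ be a real unit vector and let $0<\eta\le10^{-3}$. Suppose we are given an encoding of a real vector $\tilde x$ with $\|\tilde x-x\|\le\eta$. Then we can encode a vector within $1000\eta$ of $F_i(x)/\|F_i(x)\|$. For $i\le k$, this vector is real and the overhead is $\log^2(1/\eta)$. For $i=k+1$, the overhead is $\log(1/\eta)$.*

## 4 Architectures

The input is a tensor $X\in\mathbb R^{4\times M\times M}$ with $\|\operatorname{vec}X\|=1$. The network repeats it four times to fill 16 channels, and then applies the blocks:

$$
x_0=\tfrac12(1,1,1,1)^{\mathsf T}\otimes\operatorname{vec}X,
\qquad
x_i=\frac{F_i(x_{i-1})}{\|F_i(x_{i-1})\|}\quad(1\le i\le k+1).
$$

The coordinates are divided into consecutive bins, one per class. The output $y$ assigns to each class the squared norm of the part of $x_{k+1}$ in its bin.

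**Theorem 1 (Multilayer Convolutional Network with Skip Connections).** *Let $0<\epsilon\le1$. Let $U_X$ be an $(n+2)$-qubit circuit of depth $O(T_X)$ with $U_X|0\rangle=\operatorname{vec}X$, and let $W$ be stored as in Appendix A. There is a circuit, measured only at the end, that samples from a distribution $\tilde y$ with*

$$
\|y-\tilde y\|_2\le\|y-\tilde y\|_1\le\epsilon .
$$

*It has $O((k+1)n)$ ancillas, makes at most $L^{2k+1}$ oracle calls, and has depth $O\big(L^{2k+1}(T_X+n^2)\big)$, where $L=O(k+\log(2/\epsilon))$.*

Since $\sqrt N\ge2$, this gives (1) for fixed $k$, which is the setting of Rattew et al. (2026).

*Proof.* Put $\eta_i=\epsilon\cdot1000^{\,i-k-2}$. The circuit $U_X$ and two Hadamard gates encode $x_0$, with size $O(T)$ and width $n+4$. Apply Lemma 6 for $i=1,\dots,k+1$ in turn, with $\eta=\eta_{i-1}$. After step $i$, the encoded vector is within $\eta_i$ of $x_i$.

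Each $\log(1/\eta_i)$ is $O(k+\log(2/\epsilon))$. Hence, for a suitable $L$ of that order, the final circuit has size at most $L^{2k+1}T$ and width $O((k+1)n)$. By Appendix A, the stated resource bounds follow.

Write $z=x_{k+1}$, and let $\tilde z$ be the final encoded vector. Then $\|\tilde z-z\|\le\eta$, where $\eta=\epsilon/1000$. Run the circuit on $|0\rangle$ and measure the data register, ignoring the ancillas. Outcome $j$ has probability $\pi_j\ge|\tilde z_j|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$
\sum_j\big|\pi_j-|z_j|^2\big|
\le\big(1-\|\tilde z\|^2\big)+\sum_j\big||\tilde z_j|^2-|z_j|^2\big|
\le2\eta+\|\tilde z-z\|\big(\|\tilde z\|+\|z\|\big)\le4\eta\le\epsilon .
$$

Output the bin containing $j$. Merging outcomes cannot increase the $\ell_1$ distance. ∎

### 4.1 Results under Differing Quantum Data Access Assumptions

For fixed $k$, we obtain the following in the three regimes of Rattew et al. (2026).

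**Regime 1: Input and Weights in QRAM.** Here $T_X=O(n^2)$, so the depth is $O(\log(2/\epsilon)^{2k+1}\log^2N)$. The power of $\log N$ does not grow with $k$.

**Regime 2: Only the Weights in QRAM.** The network acts on a tensor product of two classically computed vectors of dimension $O(\sqrt N)$. Loading them gate by gate gives $T_X=O(\sqrt N)$, and so depth $O(\log(2/\epsilon)^{2k+1}\sqrt N)$.

**Regime 3: No QRAM.** The input is as in Regime 2, and the output block is omitted. Stopping the proof after $k$ steps gives depth $O(\log(2/\epsilon)^{2k}\sqrt N)$.

## 5 Conclusion

Coherent inference for these networks reduces to products, weighted averages and polynomials in a planar rotation. Approximating the error function in relative error removes the dimension from the error analysis. Reusing ancillas removes their exponential growth.

## 6 Future Work

The depth is still exponential in $k$, and our constants are large and unoptimized. It would be interesting to determine the best power of $\log(1/\epsilon)$ for fixed $k$. Our activation circuit also relies on the activation being odd, so other functions would need an additional step.

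# Technical Appendices

Appendix A records the access model. Appendix B proves the results of Section 2, and Appendix C proves Lemma 6.

## A Quantum Random Access Memory (QRAM) and Circuit Conventions

We assume the data structure of Rattew et al. (2026, Definition B.3). For a matrix $W$ with columns $w_j$, it provides two oracles of depth $O(n^2)$:

$$
|j\rangle|0\rangle\mapsto|j\rangle\otimes\hat w_j,
\qquad
|j\rangle|0\rangle\mapsto|j\rangle\,\big|\arccos(\|w_j\|)/\pi\big\rangle .
$$

If $w_j=0$, then $\hat w_j$ is any unit vector. As in that paper:

- the stored angles are exact binary numbers with $O(n)$ bits;
- the memory's own qubits are not counted;
- these oracles and $U_X$ may be inverted and controlled;
- arbitrary one- and two-qubit gates are allowed, and one-time classical preprocessing is free.

We use three textbook facts. Testing whether $r$ qubits are zero, or agree with $r$ others, takes $O(r)$ gates and scratch qubits. A controlled $U_X$ has depth $O(T_X+n)$, by copying the control to $O(n)$ scratch qubits. Adding a control to a circuit multiplies its size by a constant: we control each gate, and use one scratch qubit to combine the two controls of an already controlled oracle call.

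Thus a circuit of size $s$ has depth $O(s)$. Scratch qubits return to zero and are reused. In Theorem 1, tests involve $O((k+1)n)$ qubits and controls are nested $O(k+1)$ deep, so $O((k+1)n)$ scratch qubits suffice.

## B Quantum Matrix-Vector Arithmetic

### B.1 Products and Averages

**Proof of Lemma 1 (Product).** Let the two circuits share one ancilla register. Run the circuit for $B$, flip a new ancilla unless the shared register is zero, and run the circuit for $A$. Projecting the new ancilla onto $|0\rangle$ inserts the projector $|0\rangle\langle0|\otimes I$ between the two circuits. So the encoded matrix is $AB$. ∎

**Proof of Lemma 2 (Weighted Average).** Let $S$ and $U$ encode the matrices $A$ and $B$. Then $B|0\rangle=v$, and $U^\dagger$ encodes $B^\dagger$. By Lemma 1, encode $(B^\dagger\otimes I)A(B\otimes I)$. Now count the index register among the ancillas. The encoded vector becomes

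$$
(v^\dagger\otimes I)\sum_jv_j\,|j\rangle\otimes w_j=\sum_j|v_j|^2w_j. \qquad ∎
$$

**Proof of Corollary 1 (Dense Layer).** Given the index $j$, read the angle $\arccos\|w_j\|$. Rotate an ancilla through it, with one controlled rotation per bit, and erase the angle. Then prepare $\hat w_j$. The ancilla has amplitude $\|w_j\|$ on $|0\rangle$, so this circuit, of size $O(T)$, encodes a matrix sending $|j\rangle|0\rangle$ to $|j\rangle\otimes w_j$. Apply Lemma 2 with $v=x$. ∎

### B.2 Convolutions

**Proof of Lemma 3 (Convolution).** If $Q_a\otimes Q_b=0$, we may take $K_{ab}=0$. Otherwise $K_{ab}$ is the submatrix of $\mathcal C$ joining some input pixel to the output pixel at offset $(a,b)$. Hence $K=K_{ab}$ has norm at most 1, and is encoded by the five-qubit unitary

$$
\begin{pmatrix}K&\sqrt{I-KK^\dagger}\\ \sqrt{I-K^\dagger K}&-K^\dagger\end{pmatrix}.
$$

To encode $Q_a$, attach an ancilla as a leading bit and add $a$ modulo $2M$, using $O(m^2)$ gates. The ancilla stays zero exactly when $0\le j+a<M$.

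Run side by side, these circuits encode $K_{ab}\otimes Q_a\otimes Q_b$. Apply each of the nine terms to $v$ by Lemma 1, and average the results by Lemma 2. ∎

### B.3 Non-Linear Transformations

We use the **Fejér–Riesz theorem** (Fejér, 1916): if $\sum_{|l|\le r}a_lz^l$ is non-negative on the unit circle, then it equals $|H(z)|^2$ there, for some polynomial $H$ of degree at most $r$.

**Lemma B.1 (Polynomial in a Unitary; Motlagh & Wiebe, 2024).** *Let $d\ge1$, and let $P(z)=\sum_{|l|\le d}c_lz^l$ satisfy $|P|\le1$ on the unit circle. For any unitary $G$, we can encode $P(G)$ with one ancilla, $O(d)$ one-qubit gates depending only on $P$, and $O(d)$ uses of controlled-$G$ and $G^{-1}$.*

*Proof.* Write $1-|P|^2=|H|^2$ with $\deg H\le r=2d$. Then

$$
\phi(z)=\begin{pmatrix}z^dP(z)\\H(z)\end{pmatrix}=\sum_{l=0}^r\phi_lz^l
$$

is a unit vector whenever $|z|=1$. Put $D(z)=\operatorname{diag}(1,z)$. We claim that any such vector polynomial of degree at most $r$ has the form

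$$
\phi(z)=R_rD(z)R_{r-1}\cdots D(z)R_0|0\rangle
$$

with $2\times2$ unitaries $R_l$. This is clear for $r=0$. For $r\ge1$, the coefficient of $z^r$ in $\|\phi(z)\|^2=1$ shows that $\phi_0\perp\phi_r$. Choose $R_r$ with $R_r^\dagger\phi_0\in\mathbb C|0\rangle$ and $R_r^\dagger\phi_r\in\mathbb C|1\rangle$. Then $D(z)^{-1}R_r^\dagger\phi(z)$ is a polynomial of degree at most $r-1$, still of unit norm on the circle. The claim follows by induction.

Substituting $G$ for $z$ turns $D(z)$ into controlled-$G$, and the product into a circuit encoding $G^dP(G)$. Append $G^{-d}$. ∎

**Proof of Lemma 4 (Polynomials of the Norm and of the Entries).** Let $\sigma=0$ if $p$ is even and $\sigma=1$ if $p$ is odd. Expanding $\cos\theta=(e^{i\theta}+e^{-i\theta})/2$, and then taking real parts, gives real numbers $c_l$ such that, for all $\theta$,

$$
p(\cos\theta)=\sum_{|l|\le d}c_l\,e^{i(2l+\sigma)\theta}=\sum_{|l|\le d}c_l\cos\big((2l+\sigma)\theta\big). \tag{B.1}
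$$

Put $P(z)=\sum_lc_lz^l$. Since $|P(e^{2i\theta})|=|p(\cos\theta)|\le1$, Lemma B.1 applies to $P$.

Let $\psi=U|0\rangle$, and let $\Pi$ be an orthogonal projector. Write $\psi=\cos\theta\,g+\sin\theta\,g^\perp$, where $0\le\theta\le\pi/2$ and $g,g^\perp$ are the normalizations of $\Pi\psi$ and $(I-\Pi)\psi$. If a component vanishes, take the corresponding vector to be zero. The Grover iterate

$$
G=U\big(2|0\rangle\langle0|-I\big)U^\dagger\,(2\Pi-I)
$$

acts in the plane of $g,g^\perp$ by reflecting about $g$ and then about $\psi$. So it rotates this plane by $2\theta$:

$$
G^l\psi=\cos\big((2l+1)\theta\big)\,g+\sin\big((2l+1)\theta\big)\,g^\perp\qquad(l\in\mathbb Z).
$$

This formula also holds when a component vanishes, since then $G\psi=\psi$ for $\theta=0$ and $G\psi=-\psi$ for $\theta=\pi/2$. Hence $\Pi G^l\psi=\cos((2l+1)\theta)\,g$ and $\psi^\dagger G^l\psi=\cos(2l\theta)$. By (B.1),

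$$
\Pi P(G)\psi=p(\cos\theta)\,g\quad(p\text{ odd}),
\qquad
\psi^\dagger P(G)\psi=p(\cos\theta)\quad(p\text{ even}). \tag{B.2}
$$

(a) Let $\Pi$ project the ancillas of $U$ onto zero. Then $\cos\theta=\|v\|$ and $g=|0\rangle\otimes\hat v$. Run $U$ and then the encoding of $P(G)$. By (B.2), this encodes $p(\|v\|)\hat v$.

(b) Let $G_j$ be the iterate for $\Pi=|0\rangle\langle0|\otimes|j\rangle\langle j|$, so that $\cos\theta=|v_j|$. Add a new data register, and count all qubits of $U$ as ancillas. The unitary $G'=\sum_jG_j\otimes|j\rangle\langle j|$ is implemented just like $G$: its projector tests that the old ancillas are zero and that the two data registers agree. Run $U$, the encoding of $P(G')$, and $U^\dagger$. By (B.2), the encoded matrix is

$$
\sum_j\psi^\dagger P(G_j)\psi\;|j\rangle\langle j|=\sum_jp(|v_j|)\,|j\rangle\langle j| .
$$

Both circuits use $U$, $U^\dagger$ and the tests $O(d)$ times, and add $O(n)$ qubits. ∎

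**Proof of Lemma 5 (Error Function).** Put $d=\lceil2\lambda^2+\log(1/\eta)\rceil$ and $\mu=\lambda^2(1-u^2)$. Define

$$
p(t)=\frac{2\lambda}{\sqrt\pi}\,e^{-\lambda^2}\int_0^t\sum_{l=0}^{d-1}\frac{\mu^l}{l!}\,du .
$$

This is an odd polynomial of degree less than $2d$. With the full series $e^\mu$ as integrand, the right-hand side would be $\operatorname{erf}(\lambda t)$. For $0\le u\le1$ we have $0\le\mu\le\lambda^2$, so $2^{-d}\le\eta e^{-\mu}$ and

$$
0\le\sum_{l\ge d}\frac{\mu^l}{l!}\le2^{-d}e^{2\mu}\le\eta\,e^\mu .
$$

The integrand therefore lies between $(1-\eta)e^\mu$ and $e^\mu$. Integrating gives the claim. ∎

## C Architectural Blocks

**Proof of Lemma 6 (Skip Norm Block).** Write $F=F_i$ and $v=F(x)$.

*Two properties of $F$.* The function $\operatorname{erf}(4t/5)$ vanishes at zero and has Lipschitz constant $8/(5\sqrt\pi)<0.91$. On the real unit ball, $\|a^2\|\le1$ and $\|a^2-b^2\|\le2\|a-b\|$. By (3), $F$ is therefore 2-Lipschitz on that ball, and

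$$
\|v\|\ge\min\Big\{\frac{1-0.91}{10},\ 0.51-0.49\Big\}>\frac1{125}.
$$

*Encoding $F$.* We encode a vector $\tilde v$ within $\eta$ of $F(\tilde x)$. For $i=k+1$, Corollary 1 and a convex combination encode $F(\tilde x)$ itself, with overhead 1.

For $i\le k$, encode $u=\mathcal C_i\tilde x/9$ by Lemma 3. Take $p$ from Lemma 5 with $\lambda=36/5$, so that $\lambda u=\frac45\mathcal C_i\tilde x$. The even polynomial $q(t)=p(t)/(9t)$ satisfies $0\le q\le2\lambda/(9\sqrt\pi)<1$ on $[-1,1]$. Since $u$ is real, Lemma 4(b) and Lemma 1 encode

$$
\big(q(|u_j|)\,u_j\big)_j=p(u)/9 .
$$

Average $\tilde x$ and this vector, with weights $1/10$ and $9/10$. This encodes the real vector $\tilde v=(\tilde x+p(u))/10$, with total overhead $\log(1/\eta)$. By Lemma 5 and oddness,

$$
\|\tilde v-F(\tilde x)\|\le\tfrac{\eta}{10}\,\|\operatorname{erf}(\lambda u)\|\le\eta .
$$

*Normalizing.* In both cases $\|\tilde v-v\|\le3\eta$, and so $\|\tilde v\|\ge1/125-0.003=1/200$. Take $p_*$ from Lemma 5 with $\lambda_*=200\sqrt{\ln(1/\eta)}$. It has degree $O(\log(1/\eta))$ and is bounded by 1 in modulus on $[-1,1]$. Lemma 4(a) therefore encodes

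$$
x'=p_*(\|\tilde v\|)\,\frac{\tilde v}{\|\tilde v\|}
$$

with a further overhead of $\log(1/\eta)$. This vector is real if $\tilde v$ is.

For $s\ge0$ we have $1-\operatorname{erf}(s)=\frac2{\sqrt\pi}\int_0^\infty e^{-(s+t)^2}dt\le e^{-s^2}$. Taking $s=\lambda_*\|\tilde v\|\ge\sqrt{\ln(1/\eta)}$ gives $(1-\eta)^2\le p_*(\|\tilde v\|)\le1$. Finally, $\|\hat a-\hat b\|\le2\|a-b\|/\|b\|$ for all non-zero $a,b$, by the triangle inequality. Hence

$$
\|x'-\hat v\|\le2\eta+2\cdot125\cdot3\eta\le1000\eta . \qquad ∎
$$
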